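\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbf E}
\newcommand{\Av}{\mathbf A}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dsum}{d_{\rm sum}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\MSDS}{\textsc{Max-Sum Diverse Solutions}}

\title{Frameworks with Asymptotically Optimal Error\\ for Finding Diverse Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization model captures only part of what its user wants, so it is useful to offer several solutions that differ substantially.
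Hanaka et al.\ showed that top-$k$ enumeration suffices to find $k$ distinct solutions whose sum of weighted Hamming distances is at least $\max(1-2/k,1/2)$ times the optimum.
We show that, under the same assumption, the best relative error attainable in polynomial time on a ground set of size $n$ is $\Theta(\min\{k,n\}/k^2)$, unless $\mathrm P=\mathrm{NP}$.
Our algorithm is deterministic, its factor exceeds $1-1/k$ for all $k$ and $n$, and the leading constant of its error is optimal in the oracle model when $k=o(n/\log n)$.
A second algorithm exploits short edges of the solution polytope.
When the polytope has edges of bounded length and diameter $\Omega(n)$, its error is $O(\log k/k^2)$, however large $n$ is.
\end{abstract}

\section{Introduction}

The constraints and preferences behind a practical decision are rarely all written down.
A solver that returns one solution may therefore return one that is useless, for a reason the model does not know.
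A remedy is to present $k$ solutions and leave the choice to the user.
This helps only if the solutions differ substantially, and a standard measure of their diversity is the sum of their pairwise weighted Hamming distances.

Maximizing this measure exactly is possible in some settings.
There are fixed-parameter algorithms~\cite{Baste,HKKO}, and there are polynomial-time algorithms for matroid bases~\cite{HKKO} and for certain distributive lattices~\cite{deBerg} when solutions may repeat.
For matchings, common bases of two matroids, minimum cuts, and interval schedulings, however, the problem is intractable~\cite{Hanaka}.

Hanaka, Kiyomi, Kobayashi, Kobayashi, Kumabe, Kurita, and Otachi~\cite{Hanaka} gave a general approximation framework for such cases.
Given an algorithm that lists the $k$ best solutions under any linear objective, they call it $O(k^2\log k)$ times and obtain $k$ distinct solutions with factor $\max(1-2/k,1/2)$.
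Their method implements the local search of Cevallos, Eisenbrand, and Zenklusen~\cite{CEZ19}, whose guarantee can also be stated as $\max(1-2/(k+1),1/2)$; see~\cite{Galvez}.
This is the best published general bound for distinct solutions that we know of.
When solutions may repeat, Hanaka et al.\ reach $(1-\varepsilon)(1-1/k)$.
Related frameworks handle near-optimal solutions~\cite{Gao}, NP-hard packing and covering problems~\cite{Galvez}, and satisfiability~\cite{Austrin,GS}.
In each of these frameworks the relative error of the general method is of order at least $1/k$.

Our main result determines the order of the best possible error under the assumption of~\cite{Hanaka}.
Let $n$ be the size of the ground set, and let $D\le n$ be the dimension of the convex hull $P$ of the solutions.
With $O(1/\varepsilon)$ calls, we find $k$ distinct solutions with factor
\[
\Bigl(1-\frac1k\Bigr)\Bigl(1+\frac1{D+1}\Bigr)-\varepsilon\quad\text{if }k\le\lceil D/2\rceil,
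\qquad\text{and}\qquad
1-\frac{D+3}{4k^2}-\varepsilon\quad\text{for every }k
\]
(Theorem~\ref{thm:main}).
We then replace the dimension by a parameter that can be far smaller.
Let $\ell$ be the largest length of an edge of $P$ and $\Delta$ the diameter of $P$, both in weighted Hamming distance, and let $\kappa=D\ell/\Delta$.
We achieve error $O(\kappa\log k/k^2)$ (Theorem~\ref{thm:edges}).
When $\kappa$ is bounded, this is nearly the square of the previous error, even if $k$ is much smaller than $n$.

Three lower bounds complement these algorithms.
For some constant $c_0>0$, achieving error $c_0\min\{k,n\}/k^2$ is NP-hard under every polynomial relation between $k$ and $n$.
For $k=o(n/\log n)$ and fixed $\eta>0$, error below $(1-\eta)/k$ requires superpolynomially many calls.
Finally, a deterministic algorithm with error $O(1/k)$ must make $\Omega(k)$ calls, which matches our upper bound.

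Several ingredients come from earlier work.
The concave relaxation is due to Cevallos, Eisenbrand, and Zenklusen~\cite{CEZ16}, who rounded it with error $O(\log k/k)$ for explicitly listed points.
We solve it by the Frank--Wolfe method~\cite{FW,Jaggi}, as is done in~\cite[Section~5]{Hanaka} for repeated solutions.
Our first rounding derandomizes Brewer's sampling procedure~\cite{Brewer}.
That rounding an optimum with small support can lose only $O(1/k^2)$ is familiar in experimental design~\cite{PR}.
Our second rounding combines Lawler's partition of the solution space~\cite{Lawler}, moves in the style of pipage rounding~\cite{AS}, and the dimension count behind the Shapley--Folkman lemma~\cite{Starr}.
The main additional steps are a nearly sharp bound on the loss in Brewer's procedure, and a way to keep the solutions distinct while moving only along short directions.

Section~\ref{sec:prel} introduces the notation and the relaxation.
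Section~\ref{sec:frame} develops the first framework, and Section~\ref{sec:appl} applies it.
Section~\ref{sec:edges} treats polytopes with short edges, and Section~\ref{sec:limits} proves the lower bounds.
Section~\ref{sec:concl} lists the questions that remain.

\section{Preliminaries}\label{sec:prel}

Let $E$ be a set of $n$ elements with positive rational weights $w(e)$.
We identify subsets of $E$ with their characteristic vectors, and put $\langle a,b\rangle=\sum_e w(e)a_eb_e$ and $\|a\|^2=\langle a,a\rangle$.
The weighted Hamming distance between $X,Y\subseteq E$ is then $d_w(X,Y)=w(X\mathbin\triangle Y)=\|X-Y\|^2$.
For $\Y=\{Y_1,\dots,Y_k\}$, let $\dsum(\Y)=\sum_{i<j}d_w(Y_i,Y_j)$.
We write $\log$ for the logarithm to base two.

\begin{definition}[\MSDS]
An instance consists of $E$, $w$, an integer $k\ge2$, and a family $\X\subseteq2^E$ of at least $k$ feasible solutions.
The goal is to choose a set $\Y$ of $k$ distinct members of $\X$ with $\dsum(\Y)$ as large as possible.
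\end{definition}

We denote the optimal value by $\OPT$.
An algorithm has \emph{factor} $\alpha$, or \emph{error} $1-\alpha$, if its output always has value at least $\alpha\OPT$.
The family is accessed through a \emph{top-$k$ enumeration algorithm}.
A \emph{call} to it specifies weights $w'$ of arbitrary signs, and returns $k$ distinct members of $\X$ such that no other member has larger $w'$-weight than any of them.
Polynomial time means time polynomial in $n$, $k$, and the encoding length of the weights.

Let $P=\operatorname{conv}\X$ and $D=\dim P$, so that $1\le D\le n$.
Let $\Delta$ be the largest value of $d_w(X,Y)$ over $X,Y\in\X$, and $\ell$ the largest value over adjacent vertices $X,Y$ of $P$.
Put $\kappa=D\ell/\Delta\le D$.
Our algorithms need not know these parameters.

\subsection{A concave relaxation}

Define $f(z)=\sum_e w(e)z_e(k-z_e)$ for $z\in\mathbb R^E$.
Counting the contribution of each element gives $\dsum(\Y)=f(\sum_{Y\in\Y}Y)$.
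We have
\begin{equation}\label{eq:taylor}
f(z+g)=f(z)+\langle k\mathbf 1-2z,g\rangle-\|g\|^2 .
\end{equation}
In particular, a random vector $g$ with mean zero satisfies
\begin{equation}\label{eq:mean}
\E[f(z+g)]=f(z)-\E[\|g\|^2].
\end{equation}

For $\Z\subseteq\X$ and an integer $s$, let
\[
Q(\Z,s)=\Bigl\{\sum_{X\in\Z}y_XX \;:\; y\in[0,1]^{\Z},\ \sum_{X\in\Z}y_X=s\Bigr\}.
\]
The constraints on $y$ define an integral polytope, so $Q(\Z,s)$ is the convex hull of the sums of $s$ distinct members of $\Z$.
Hence one call maximizes any given linear function over $Q(\X,k)$, and $R\coloneqq\max\{f(z):z\in Q(\X,k)\}$ is at least $\OPT$.

A \emph{selection} is a vector $y\in[0,1]^\X$ with sum $k$, stored as a list of its nonzero entries.
Write $z(y)=\sum_Xy_XX$.
Since $\|X\|^2=\langle\mathbf 1,X\rangle$, expanding the squares gives
\begin{equation}\label{eq:var}
f(z(y))=k\sum_Xy_X\|X-o\|^2,\qquad\text{where } o=z(y)/k .
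\end{equation}
We call $o$ the \emph{center} of $y$, and we call $X$ \emph{fractional} if $0<y_X<1$.
The next lemma is the usual Frank--Wolfe analysis.

\begin{lemma}\label{lem:fw}
For $0<\varepsilon<1$, a selection $y$ with $f(z(y))\ge(1-\varepsilon)R$ and at most $kT$ nonzero entries can be found with $T=\lceil16/\varepsilon\rceil$ calls.
\end{lemma}
\begin{proof}
The function $f$ is nonnegative on $Q(\X,k)$, so any two points $z,z'$ of this polytope satisfy
$\|z-z'\|^2=4f(\frac{z+z'}2)-2f(z)-2f(z')\le4R$.
Let $z_0$ be the sum of the solutions returned by an arbitrary call.
Given $z_t$, use one call to find a sum $v_t$ of $k$ distinct solutions maximizing $\langle k\mathbf 1-2z_t,v_t\rangle$.
Set $z_{t+1}=(1-\gamma)z_t+\gamma v_t$ with $\gamma=2/(t+2)$.

Let $h_t=R-f(z_t)$.
Concavity gives $\langle k\mathbf 1-2z_t,v_t-z_t\rangle\ge h_t$, so $h_{t+1}\le(1-\gamma)h_t+4R\gamma^2$ by~\eqref{eq:taylor}.
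We have $h_0\le R$, and $h_t\le16R/(t+2)$ implies $h_{t+1}\le16R(t+1)/(t+2)^2\le16R/(t+3)$.
Thus $h_{T-1}\le\varepsilon R$.
The selection $y$ is the corresponding convex combination of the indicator vectors of the returned $k$-sets.
\end{proof}

\section{A framework with optimal dependence on the dimension}\label{sec:frame}

The framework has three steps.
We compute a good selection by Lemma~\ref{lem:fw}, improve it until its fractional solutions are few and lie on a small sphere, and round them one at a time.
We begin with the second step.

\begin{lemma}\label{lem:sphere}
Given a selection, we can find in polynomial time and without calls a selection $y$ of no smaller value with the following properties.
It has at most $D+1$ fractional solutions, and they all satisfy $\|X-o\|=\rho$, where $o$ is the center of $y$ and $\rho^2\le f(z(y))/k^2$.
\end{lemma}
\begin{proof}
Let $\Z$ be the support of the given selection.
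Maximizing $f(z(y))$ over selections supported in $\Z$ is a convex quadratic program with rational data, and it can be solved exactly in polynomial time~\cite{KTK}.
Let $z$ be the resulting point, and take a vertex $y$ of the polytope of selections supported in $\Z$ with $z(y)=z$.
The fractional solutions of $y$ are affinely independent, since an affine dependence would let us perturb $y$ in two opposite directions.
Hence there are at most $D+1$ of them.

Let $X,Y\in\Z$ with $y_X<1$ and $y_Y>0$.
Moving a little mass from $Y$ to $X$ cannot increase $f$, so
\[
0\ge\langle k\mathbf 1-2z,X-Y\rangle=k\bigl(\|X-o\|^2-\|Y-o\|^2\bigr).
\]
Thus all fractional solutions have the same distance $\rho$ from $o$, and every solution in the support has distance at least $\rho$.
(Take $\rho=0$ if none is fractional.)
Now~\eqref{eq:var} gives $f(z)\ge k^2\rho^2$.
\end{proof}

Let $X_1,\dots,X_N$ be the fractional solutions.
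Their total mass is an integer.
If it is at most $N/2$, put $x_i=y_{X_i}$ and $u_i=X_i-o$.
Otherwise put $x_i=1-y_{X_i}$ and $u_i=o-X_i$.
In both cases $s=\sum_ix_i$ is an integer with $s\le\min\{k,N/2\}$.
Moreover, replacing $x$ by a vector $x'$ with the same sum changes $z(y)$ by $\sum_i(x'_i-x_i)u_i$.
We keep $o$ and the vectors $u_i$ fixed from now on.

For $x\in(0,1)^N$ with integer sum $s\ge1$, \emph{drawing $i$} means replacing $x$ by the vector $x^{(i)}$ with
\[
x^{(i)}_i=1,\qquad x^{(i)}_j=\frac{s-1}{s-x_i}\,x_j\quad(j\ne i).
\]
The entries other than the $i$th have sum $s-1$.
They lie in $(0,1)$ if $s\ge2$ and vanish if $s=1$.
We continue with these entries, so that $s$ draws produce a $0/1$ vector.
To analyze a draw, write $\Av[\varphi]=\frac1s\sum_ix_i\varphi_i$ for the weighted average of a sequence $\varphi$, and put
\[
\theta_i=\frac{s(1-x_i)}{s-x_i}\in(0,1],\qquad \bar u=\Av[u],\qquad p_i=\frac{x_i}{s\,\theta_i\,\Av[1/\theta]}.
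\]
The numbers $p_i$ sum to one; they are Brewer's probabilities~\cite{Brewer}.

\begin{lemma}\label{lem:draw}
If $i$ is drawn with probability $p_i$, then $x^{(i)}$ has mean $x$, and the expected decrease of $f$ is $\Av[\theta\|u-\bar u\|^2]/\Av[1/\theta]$.
\end{lemma}
\begin{proof}
Let $\mathbf e_i$ be the $i$th unit vector.
Comparing entries shows that $x^{(i)}-x=\theta_i(\mathbf e_i-x/s)$.
This has mean zero because $p_i\theta_i$ is proportional to $x_i$.
The corresponding change of $z(y)$ is $\theta_i(u_i-\bar u)$, and~\eqref{eq:mean} gives the claim.
\end{proof}

\begin{lemma}\label{lem:loss}
If $\|u_i\|=\rho$ for all $i$ and $1\le s\le N/2$, then some draw decreases $f$ by at most $b^2\rho^2$, where $b=(N-s)/(N-1)$.
\end{lemma}
\begin{proof}
Let $\mu=\Av[\theta]$ and $v=\Av[\theta^2]-\mu^2$.
By the Cauchy--Schwarz inequality, $\|\Av[(\theta-\mu)u]\|\le\rho\sqrt v$.
Hence
\begin{align*}
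\Av[\theta\|u-\bar u\|^2]
&=\mu\rho^2-\mu\|\bar u\|^2-2\langle\Av[(\theta-\mu)u],\bar u\rangle\\
&\le\mu\rho^2-\mu\|\bar u\|^2+2\rho\sqrt v\,\|\bar u\|
\ \le\ \rho^2\Bigl(\mu+\frac v\mu\Bigr)=\frac{\rho^2\Av[\theta^2]}{\mu}.
\end{align*}
Since $\mu\,\Av[1/\theta]\ge1$, the expected decrease in Lemma~\ref{lem:draw} is at most $\rho^2\Av[\theta^2]$.

It remains to show that $\Av[\theta^2]\le b^2$.
If $s=1$, both sides equal one.
If $s\ge2$, then $\theta_i<1$, $1/2\le b<1$, and
\[
\Av\Bigl[\frac{\theta}{1-\theta}\Bigr]=\sum_i\frac{1-x_i}{s-1}=\frac{N-s}{s-1}=\frac b{1-b}.
\]
For $0<\theta<1$ we have the identity
\[
b^2+2b(1-b)^2\Bigl(\frac\theta{1-\theta}-\frac b{1-b}\Bigr)-\theta^2=\frac{(\theta-b)^2(\theta+2b-1)}{1-\theta},
\]
whose right-hand side is nonnegative.
Averaging it gives $\Av[\theta^2]\le b^2$.
\end{proof}

We can now state the guarantee of the framework.
Put
\[
\lambda(k,D)=\frac{t(D+2-t)}{D+1},\qquad\text{where } t=\min\{k,\lceil D/2\rceil\}.
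\]
The expression increases with $t$ for $t\le(D+1)/2$, so $\lambda(k,D)\le(D+3)/4$.
If $k\le\lceil D/2\rceil$, then $1-\lambda(k,D)/k^2=(1-\frac1k)(1+\frac1{D+1})$.

\begin{theorem}\label{thm:main}
For every $0<\varepsilon<1$, \MSDS{} has a deterministic algorithm with factor $1-\lambda(k,D)/k^2-\varepsilon$.
It makes $\lceil16/\varepsilon\rceil$ calls to a top-$k$ enumeration algorithm, and its remaining running time is polynomial in the input and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:fw} and~\ref{lem:sphere} to obtain $y$, and then repeatedly make the draw that leaves $f$ largest.
The result is a $0/1$ selection, that is, a set $\Y$ of $k$ distinct solutions.
The undrawn entries stay proportional to their initial values and have an integer sum, so all numbers have polynomial length.

A draw replaces $(N,s)$ by $(N-1,s-1)$, which preserves $s\le N/2$.
Let $W(N,s)=s(N-s+1)/N$.
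Then $W(N,0)=0$ and
\[
W(N,s)-W(N-1,s-1)=\frac{(N-s)(N-s+1)}{(N-1)N}\ge\Bigl(\frac{N-s}{N-1}\Bigr)^2 .
\]
By Lemma~\ref{lem:loss}, the total decrease of $f$ is at most $W(N,s)\rho^2$.
Since $N\le D+1$ and $s\le\min\{k,\lceil D/2\rceil\}$, we have $W(N,s)\le W(D+1,s)\le\lambda(k,D)$.
Therefore
\[
\dsum(\Y)\ge\Bigl(1-\frac{\lambda(k,D)}{k^2}\Bigr)f(z(y))\ge\Bigl(1-\frac{\lambda(k,D)}{k^2}-\varepsilon\Bigr)\OPT. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
A factor strictly larger than $1-1/k$ is achieved with $O(n+k)$ calls, and factor $1-(D+7)/(4k^2)$ is achieved with $16k^2$ calls.
\end{corollary}
\begin{proof}
If $k\le\lceil D/2\rceil$, then $1/k-\lambda(k,D)/k^2\ge1/(2n+2)$.
Otherwise $D\le2k-2$ and $\lambda(k,D)\le(2k+1)/4$, so this difference is at least $3/(8k)$.
Thus $\varepsilon=1/(4(n+k))$ gives the first claim, and $\varepsilon=1/k^2$ gives the second.
\end{proof}

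For $k\le\lceil D/2\rceil$, the rounding is almost as good as the relaxation permits.
If $\X$ consists of $D+1$ singletons of unit weight, then $\OPT/R=(1-\frac1k)(1+\frac1D)$, as observed in~\cite{CEZ16}.

If error close to $1/k$ is enough, we can skip the quadratic program.
The resulting algorithm uses only arithmetic operations and comparisons, so it also works for real weights.

\begin{theorem}\label{thm:fast}
If a call takes $O((n+k)^c)$ time, then factor $(1-\varepsilon)(1-1/k)$ can be achieved deterministically with $O(\varepsilon^{-1}((n+k)^c+k^2n))$ operations.
\end{theorem}
\begin{proof}
Take $y$ from Lemma~\ref{lem:fw} and fix its center $o$.
Let $x_i=y_{X_i}$ and $u_i=X_i-o$ for its fractional solutions, whatever their total mass is.
Let $\Phi=f(z(y))-\sum_ix_i\|u_i\|^2$, where the sum ranges over the indices not yet drawn.
By~\eqref{eq:var}, initially $\Phi\ge(1-1/k)f(z(y))$.
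In the random draw of Lemma~\ref{lem:draw}, the expected decrease of $f$ is
\[
\frac{\Av[\theta\|u-\bar u\|^2]}{\Av[1/\theta]}\le\frac{\Av[\|u\|^2]}{\Av[1/\theta]}\le\sum_ip_i\|u_i\|^2,
\]
where both inequalities use $\theta_i\le1$.
Since $x^{(i)}$ has mean $x$, the right-hand side is the expected decrease of the sum subtracted in $\Phi$.
Hence some draw does not decrease $\Phi$, and we make such a draw.
After at most $k$ draws, $\Phi$ is the value of the output.
Each draw has $O(k/\varepsilon)$ candidates, and each candidate is evaluated in $O(n)$ time once $z(y)$, $\bar u$, and the subtracted sum are known.
\end{proof}

For fixed $\delta>0$ and $\varepsilon=\delta/k$, this gives factor $1-(1+\delta)/k$ in $O(k(n+k)^c+k^3n)$ time.
Since $c\ge1$, this is below the bound $O((n+k)^cnk^2\log k)$ of~\cite{Hanaka}.

\section{Applications of the framework}\label{sec:appl}

\subsection{Matchings, common bases, and interval schedulings}

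Hanaka et al.~\cite[Section~4]{Hanaka} give polynomial-time top-$k$ enumeration algorithms for three families: the matchings of cardinality at least $r$ in a graph, the common bases of two matroids with polynomial-time independence tests, and the sets of $r$ pairwise disjoint intervals from a given collection.
Let $n$ be the number of edges, elements, or intervals, respectively.
Taking the better of the two outputs in Corollary~\ref{cor:main} gives the following.

\begin{theorem}
For each of these families, \MSDS{} has a polynomial-time algorithm whose factor is larger than $1-1/k$ and at least $1-(n+7)/(4k^2)$.
\end{theorem}

\subsection{Minimum cuts}

For minimum cuts, the dimension can be much smaller than the number of edges.
Lee, Li, Santha, and Zhang~\cite{LLSZ} proved that the characteristic vectors of the minimum cuts of a graph $G=(V,E)$ span a space of dimension at most $2|V|-3$.
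All minimum cuts can be listed in polynomial time (see~\cite[Section~4.3]{Hanaka}), so Corollary~\ref{cor:main} applies with $D\le2|V|-3$.

\begin{theorem}
For the minimum cuts of a connected graph $G=(V,E)$, \MSDS{} has a polynomial-time algorithm whose factor is larger than $1-1/k$ and at least $1-(|V|+2)/(2k^2)$.
\end{theorem}

\section{An improved framework when the polytope has short edges}\label{sec:edges}

A draw shifts mass between solutions that may be as far apart as $\Delta$.
In this section we round by moving only along vectors of squared norm $O(\ell\log k)$.
The difficulty is distinctness: a short exchange may lead to a solution that is already selected.
We therefore divide $\X$ into disjoint subfamilies, each of which has to supply one solution.

We first show that the best few vertices of a $0/1$-polytope are close to each other.
The proof splits the polytope along a coordinate, as in Naddef's bound on its diameter~\cite{Naddef}.

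\begin{lemma}\label{lem:close}
If a closed halfspace contains at most $K$ vertices of a $0/1$-polytope, then any two of them are joined by a path of at most $2\log K$ edges of the polytope.
\end{lemma}
\begin{proof}
After a small perturbation, the vertices in the halfspace are the best vertices under a linear function $\omega$ that takes distinct values on all vertices.
It suffices to prove the following by induction on $K$, for all $0/1$-polytopes: if at most $K$ vertices have value at least $\omega(X)$, then the vertex $X$ is within $\log K$ edges of the best vertex $X^*$.

Assume that $X\ne X^*$, so $K\ge2$.
Pass to the face obtained by fixing all coordinates in which $X$ and $X^*$ agree.
In this face, $X$ has a neighbor $X'$ with $\omega(X')>\omega(X)$.
Choose $e$ with $X'_e\ne X_e$; then $X'_e=X^*_e$.
Fixing coordinate $e$ gives two smaller faces, $F_0$ containing $X$ and $F_1$ containing $X'$ and $X^*$.
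One of them has at most $K/2$ vertices of value at least $\omega(X)$.

If this is $F_1$, we go from $X$ to $X'$ and apply the induction hypothesis in $F_1$.
If it is $F_0$, the induction hypothesis leads from $X$ to the best vertex $X^\circ$ of $F_0$ in at most $\log K-1$ steps.
The function $\omega(x)+(\omega(X^*)-\omega(X^\circ))\,|x_e-X^*_e|$ is affine on the unit cube, and $X^\circ$ and $X^*$ are its only maximizers among the vertices of $F_0$ and $F_1$.
Hence they are adjacent, and one more step completes the path.
\end{proof}

Let $y$ be the selection given by Lemmas~\ref{lem:fw} and~\ref{lem:sphere}, let $\I=\{X:y_X=1\}$, and let $s_0=k-|\I|$.
We keep the solutions in $\I$, and we may assume that $s_0\ge1$.
Since there are at most $D+1$ fractional solutions, $s_0\le D$.
A \emph{block} is a pair $(\Z,s)$ with $1\le s\le\min\{s_0,|\Z|\}$ and
\[
\Z=\{X\in\X\setminus\I:\In\subseteq X,\ X\cap\Ex=\emptyset\}
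\]
for some disjoint sets $\In,\Ex\subseteq E$.

\begin{lemma}\label{lem:short}
For every block $(\Z,s)$, each edge of $Q(\Z,s)$ is parallel to a vector $g\in\{0,\pm1\}^E$ with $\|g\|^2\le L_0\coloneqq\min\{2\ell\log(k+1),w(E)\}$.
\end{lemma}
\begin{proof}
Let $\omega$ be a linear function whose maximizers over $Q(\Z,s)$ form the edge, and let $t$ be its $s$th largest value on $\Z$.
An optimal $s$-set consists of all members of value larger than $t$, of which there are at most $s-1$, and any members of value $t$ that fill the remaining places.
The optimum is not unique, so there are more members of value $t$ than remaining places.
Thus any two of them can be exchanged in some optimal $s$-set, and their difference is parallel to the edge.
No three $0/1$ vectors are collinear, so exactly two members $X,X'$ have value $t$.

Consider the face of $P$ defined by $\In$ and $\Ex$.
The halfspace $\omega\ge t$ contains at most $(s-1)+2+|\I|\le k+1$ of its vertices.
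By Lemma~\ref{lem:close} and the triangle inequality, $d_w(X,X')\le2\ell\log(k+1)$.
Take $g=X-X'$.
\end{proof}

The rounding uses a number $L\ge L_0$, whose choice we discuss later.
It maintains blocks $(\Z_j,s_j)$ with pairwise disjoint families and $\sum_js_j=s_0$, together with points $p^j\in Q(\Z_j,s_j)$.
Its \emph{value} is $f(z)$, where $z=\sum_{X\in\I}X+\sum_jp^j$.
Initially there is one block $(\X\setminus\I,s_0)$, and $z=z(y)$.

Suppose that the point $p$ of a block has a nonintegral coordinate $p_e$.
Let $G$ be the minimal face of the block's polytope that contains $p$.
The vertices of $G$ are integral, so coordinate $e$ is not constant on $G$.
By Lemma~\ref{lem:short}, $G$ has an edge parallel to a vector $g$ with $g_e=1$ and $\|g\|^2\le L$.
Let $[-\beta,\alpha]$ be the interval of all $\xi$ such that $p+\xi g\in G$ and $\lfloor p_e\rfloor\le p_e+\xi\le\lceil p_e\rceil$.
Then $\alpha,\beta>0$ and $\alpha+\beta\le1$.
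A \emph{move on $e$} replaces $p$ by $p+\alpha g$ or $p-\beta g$.
Each choice makes $p_e$ integral or lowers the dimension of the minimal face.
If $\xi\in\{\alpha,-\beta\}$ is chosen at random with mean zero, then $\E[\xi^2]=\alpha\beta$, and~\eqref{eq:mean} gives
\begin{equation}\label{eq:move}
\E[f(z+\xi g)]\ge f(z)-L\alpha\beta .
\end{equation}

\begin{lemma}\label{lem:split}
With polynomially many moves, we can reach a state in which every $s_j$ equals one, while decreasing the value by at most $(s_0-1)L$.
\end{lemma}
\begin{proof}
Take a block $(\Z,s)$ with $s\ge2$ and point $p$.
Since $|\Z|\ge2$, there is an element $e\notin\In\cup\Ex$.
If $p_e$ is an integer, we \emph{split} the block as follows.
Write $p=\sum_{X\in\Z}y'_XX$ as in the definition of $Q(\Z,s)$.
The solutions containing $e$ have total mass $p_e$, and the others have total mass $s-p_e$.
The two partial sums are therefore points of two blocks, obtained by adding $e$ to $\In$ and to $\Ex$, respectively.
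We discard a part of mass zero, and call the split \emph{proper} if neither part is discarded.
A split does not change $z$.

If $p_e$ is not an integer, we first make it one.
Let $a=\lfloor p_e\rfloor$.
Let $\pi$ be the affine function whose value at each $i\in\{a,a+1\}$ is $1$ if $0<i<s$ and $0$ otherwise, and put
\[
\psi(u)=\pi(u)-(u-a)(a+1-u).
\]
Since $s\ge2$, at least one of $\pi(a)$ and $\pi(a+1)$ equals one.
Hence $\psi\ge0$ on $[a,a+1]$.
The leading coefficient of $\psi$ is one, so the random move on $e$ increases $\psi(p_e)$ by $\alpha\beta$ in expectation.
By~\eqref{eq:move}, one of the two moves does not decrease $f(z)+L\psi(p_e)$.
We make this move and repeat, and $p_e$ becomes an integer after at most $n$ moves.
At that time, $\psi(p_e)$ is $1$ if the split is proper and $0$ otherwise.
Thus preparing a proper split costs at most $L$, and preparing any other split costs nothing.

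There are exactly $s_0-1$ proper splits.
Every split enlarges $\In\cup\Ex$, so there are at most $ns_0$ splits in total.
\end{proof}

\begin{lemma}\label{lem:finish}
If every $s_j$ equals one, we can obtain $k$ distinct solutions while decreasing the value by at most $DL/4$.
\end{lemma}
\begin{proof}
Consider the polytope of all tuples in $\prod_jQ(\Z_j,1)$ that have the same sum as the current tuple $(p^j)_j$.
Replace the current tuple by a vertex of this polytope, which leaves the value unchanged.
Let $G_j$ be the minimal face of $Q(\Z_j,1)$ containing $p^j$.
The summation map is injective on the direction space of $\prod_jG_j$, since otherwise the tuple could be perturbed in two opposite directions.
Its image lies in the direction space of $P$.
Hence $\sum_j\dim G_j\le D$.

While some $p^j$ has a nonintegral coordinate $e$, make the better of the two moves on $e$.
By~\eqref{eq:move}, this costs at most $L\alpha\beta\le L/4$.
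Since $G_j\subseteq[0,1]^E$, the move ends on the relative boundary of $G_j$ and lowers the dimension of the minimal face.
After at most $D$ moves, every $p^j$ is integral and hence a member of $\Z_j$.
The families $\Z_j$ are disjoint from each other and from $\I$, so these points and $\I$ form $k$ distinct solutions.
\end{proof}

We next check that these steps can be carried out efficiently.
We use the following results of Gr\"otschel, Lov\'asz, and Schrijver~\cite[Sections~6.4 and~6.5]{GLS}.
For a rational polytope whose vertices, or equivalently whose defining inequalities, each have polynomial encoding length, linear optimization and separation are polynomial-time equivalent.
Given either one, we can compute in polynomial time a vertex, the affine hull, and an expression of a given rational point as a convex combination of affinely independent vertices.

\begin{lemma}\label{lem:time}
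The procedures of Lemmas~\ref{lem:split} and~\ref{lem:finish} can be implemented in polynomial time with polynomially many calls.
\end{lemma}
\begin{proof}
To optimize a linear function over $Q=Q(\Z,s)$, add a sufficiently large bonus on $\In$ and penalty on $\Ex$, and make one call.
Since $|\I|+s\le k$, the answer contains $s$ best members of $\Z$.
We can therefore separate over $Q$, over products of such polytopes, and over their intersections with affine spaces.
This gives the vertex needed in Lemma~\ref{lem:finish}.
Expressing $p$ as a convex combination of vertices of $Q$, each returned as a sum of $s$ distinct solutions, gives the coefficients $y'$ needed in a split.

The minimal face $G$ containing $p$ has the same affine hull as $Q\cap(2p-Q)$, so we can compute this hull.
To find the direction of a move on $e$, take a vertex $q$ of $G\cap\{x:x_e=p_e\}$.
The minimal face of $Q$ containing $q$ has dimension at most one.
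As $q_e$ is not an integer, this face is an edge of $G$ on which coordinate $e$ varies, and its affine hull gives $g$.
Linear optimization then gives $\alpha$ and $\beta$.

It remains to bound the lengths of the numbers.
Each operation determines its new numbers by a linear system with integer coefficients of polynomial length, where the polynomial does not depend on the current points.
Those points enter only the right-hand side.
Thus each of the polynomially many operations multiplies a common denominator of the current points by an integer of polynomial length.
\end{proof}

\begin{theorem}\label{thm:edges}
Suppose that $\X$ has a polynomial-time top-$k$ enumeration algorithm.
For every $0<\varepsilon<1$, \MSDS{} has a deterministic algorithm, running in time polynomial in the input and $1/\varepsilon$, with factor
\[
1-\frac{\min\{\lambda(k,D),\ 45\,\kappa\log(k+1)\}}{k^2}-\varepsilon .
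\]
Its output also has value at least $(1-\varepsilon)\OPT-5D\ell\log(k+1)$.
\end{theorem}
\begin{proof}
We run the rounding for $L=2^i\min_ew(e)$ with $i=0,1,\dots$, up to the first value that is at least $w(E)$.
In Lemma~\ref{lem:split} we always take the move that leaves $f(z)+L\psi(p_e)$ larger, so every run ends with $k$ distinct solutions, whether or not $L\ge L_0$.
We also run the algorithm of Theorem~\ref{thm:main}, and return the best output.

Put $\Lambda=\ell\log(k+1)$.
Some run has $L_0\le L\le2L_0\le4\Lambda$.
By Lemmas~\ref{lem:split} and~\ref{lem:finish}, it loses at most $5DL/4\le5D\Lambda$.
This proves the additive bound.

If $\Lambda>\Delta/4$, then $\lambda(k,D)\le D<4\kappa\log(k+1)$, and the factor follows from Theorem~\ref{thm:main}.
Suppose that $\Lambda\le\Delta/4$, and take $X,Y\in\X$ with $d_w(X,Y)=\Delta$.
Apply Lemma~\ref{lem:close} in the form proved by induction, with a generic linear function maximized at $X$.
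It shows that the best $\lceil k/2\rceil$ solutions are within distance $\Lambda$ of $X$.
Likewise there are $\lfloor k/2\rfloor$ solutions within distance $\Lambda$ of $Y$.
Members of different groups are at distance at least $\Delta/2$, so $\OPT\ge\lfloor k^2/4\rfloor\Delta/2\ge k^2\Delta/9$.
Hence $5D\Lambda\le45\kappa\log(k+1)\OPT/k^2$.
Together with Theorem~\ref{thm:main}, this proves the stated factor.
\end{proof}

With $\varepsilon=1/k^2$, the error is $O(\log k/k^2)$ whenever $\kappa$ is bounded.
For unit weights, this holds if adjacent vertices of $P$ differ in $O(1)$ elements and $\Delta=\Omega(n)$.
For example, $\ell\le2$ for the bases of a matroid and for the feasible sets of a delta-matroid~\cite{BGW}.
A matroid of rank $r$ with two disjoint bases thus has $\kappa\le n/r$.
(The exact algorithm of~\cite{HKKO} for matroid bases does not force the bases to be distinct.)
Also, $\kappa$ does not change when a family is replaced by a product of any number of copies of itself, whereas $D$ grows with the number of copies.

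\section{Limits of the frameworks}\label{sec:limits}

\subsection{The order of the error}

We first show that error $\min\{k,n\}/k^2$ is optimal up to a constant factor.
This holds even when $\X$ is listed explicitly, so that top-$k$ enumeration is just sorting.
We reduce from the maximum cut problem on graphs of maximum degree three, which is APX-hard~\cite{AK}.
Let $\beta(G)$ be the smallest number of edges left uncut by a bipartition of $G$.
By APX-hardness, there is $\gamma>0$ such that it is NP-hard to find a bipartition of such a graph on $p$ vertices with at most $\beta(G)+\gamma p$ uncut edges.
By adding isolated vertices and halving $\gamma$, we may assume that $p$ is a power of two.
We amplify this gap with a Hadamard code, an idea that Charikar, Newman, and Nikolov~\cite{CNN} used for discrepancy.

\begin{theorem}\label{thm:hard}
There is a constant $c_0>0$ such that, for every fixed rational $a>0$, it is NP-hard to achieve factor $1-c_0\min\{k,n\}/k^2$ on instances with $k=\Theta(n^a)$, unit weights, and an explicitly listed family $\X$.
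\end{theorem}
\begin{proof}
Let $G$ have vertex set $V$ with $|V|=p$.
Let $\tau$ be the least odd integer that is at least $p^{a-1}$, and let $k=\tau p$.
Partition the edges into four matchings by Vizing's theorem.
An \emph{item} is a pair $(v,i)\in V\times\{0,1\}$.
We define ten labelings of the items, each with $p$ labels.
In six of them, $(v,i)$ has label $v$.
Each of the other four corresponds to one matching: $(v,i)$ has label $(e,i)$ if an edge $e$ of the matching covers $v$, and label $v$ otherwise.

Encode the labels of each labeling by the $p$ words of the Hadamard code, which have length $p$ and pairwise distance $p/2$.
A feasible solution consists of the ten words of an item, followed by an arbitrary \emph{tag} of $q=\lceil\log k\rceil$ bits.
The family has polynomial size and uses $10p+q\le11p$ elements for large $p$.
If $a<1$, then $k=p$, and we add elements that lie in no solution so that $n=\Theta(p^{1/a})$.
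In all cases, $k=\Theta(n^a)$ and $\min\{k,n\}\le11p$.

Consider $k$ solutions, and choose an underlying item for each.
The tags contribute at most $qk^2/4$ to their value.
This bound is attained by $k/2$ different pairs of complementary tags, which also make the solutions distinct, whatever the items are.
Let $C$ be the sum, over all labelings and labels, of the squared number of chosen items with that label.
The words contribute exactly $\frac p4(10k^2-C)$.

Let $m_{v,i}$ be the number of times $(v,i)$ is chosen.
Put $\xi_v=m_{v,0}+m_{v,1}-\tau$ and $\delta_v=m_{v,0}-m_{v,1}$, so that $\sum_v\xi_v=0$.
A label $v$ contributes $\tau^2+2\tau\xi_v+\xi_v^2$ to $C$.
The two labels of an edge $uv$ together contribute
\[
2\tau^2+2\tau(\xi_u+\xi_v)+\tfrac12(\xi_u+\xi_v)^2+\tfrac12(\delta_u+\delta_v)^2 .
\]
The linear terms cancel within each labeling, and hence
\[
C\ge10p\tau^2+6\sum_v\xi_v^2+\frac12\sum_{uv\in E(G)}(\delta_u+\delta_v)^2,
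\]
with equality if $\xi=0$.

Partition $V$ according to whether $\delta_v>0$, and let $U$ be the number of uncut edges.
An uncut edge $uv$ with $\delta_u,\delta_v\ne0$ has $\frac12(\delta_u+\delta_v)^2\ge2$.
If $\delta_v=0$, then $\xi_v\ne0$ because $\tau$ is odd, so the term $6\xi_v^2$ pays $2$ for each edge at $v$.
Therefore $C\ge10p\tau^2+2U$.
Conversely, taking $\xi=0$ and $\delta_v=\pm1$ according to an optimal bipartition gives $C=10p\tau^2+2\beta(G)$.
It follows that the chosen solutions fall short of $\OPT$ by at least $\frac p2(U-\beta(G))$.

Since $\OPT\le11pk^2/4$, an algorithm with the stated factor falls short by at most $c_0(11p)^2/4$.
It therefore yields $U\le\beta(G)+61c_0p$, and we take $c_0=\gamma/61$.
\end{proof}

Since $\kappa\le D\le n$, the same hardness holds with $D$ or $\kappa$ in place of $n$ in the factor.
As a function of $k$ and $\kappa$, the error in Theorem~\ref{thm:edges} is thus optimal up to a factor $O(\log k)$.

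\subsection{The leading constant}

In the rest of this section, an algorithm accesses $\X$ only by calls to a top-$k$ oracle, which may break ties arbitrarily, and to a membership oracle.
Its other computation is unrestricted.
The next proof hides a good answer where linear queries are unlikely to find it, as in the oracle lower bounds for the diameter of a convex body~\cite{Brieden}.

\begin{theorem}\label{thm:oracle}
Let $n,k\ge2$ and $0<\eta<1$, and suppose that $M\coloneqq\lfloor\exp(\eta^2n/(48k))\rfloor\ge n^4$.
For every randomized algorithm making at most $M/(40n^3)$ calls, there is an instance with $n$ elements of unit weight on which, with probability more than $1/2$, it fails to find $k$ distinct feasible solutions of value larger than $(1-\frac{1-\eta}k)\OPT$.
\end{theorem}
\begin{proof}
The assumption implies $k\le n/100$.
Let $h=\lfloor k/2\rfloor$, and let $\nu$ be the distribution on $2^E$ that includes each element independently with probability $r=h/k\in[1/3,1/2]$.
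Put $\delta=8n^2/M$.
Every single set has probability at most $(2/3)^n\le\delta$.
We claim that there is a family $\mathcal V$ of $M$ sets with the following properties.
\begin{enumerate}
\item[(a)] Any $k$ of its members have value at most $(1-\frac{1-\eta}k)\,nh(k-h)$.
\item[(b)] Every open halfspace of $\nu$-measure at least $\delta$ contains at least $k$ of its members.
\end{enumerate}
Take $M$ independent samples from $\nu$.
They are distinct except with probability at most $M^2(2/3)^n$.

For (a), fix $k$ of the samples and suppose that $h+\xi_e$ of them contain $e$.
Then $e$ contributes $h(k-h)-Z_e$ to their value, where $Z_e=\xi_e(\xi_e-(k-2h))$.
Since $\xi_e$ is an integer and $k-2h\in\{0,1\}$, we have $0\le Z_e\le2\xi_e^2$.
Let $\sigma^2=kr(1-r)=h(k-h)/k$.
Then $\E[Z_e]=\sigma^2$, and $\E[\xi_e^4]=3\sigma^4+\sigma^2(1-6r(1-r))\le3\sigma^4$ gives $\E[Z_e^2]\le12\sigma^4$.
For $t\ge0$, nonnegativity of $Z_e$ yields $\E[\exp(-tZ_e)]\le\exp(-t\sigma^2+6t^2\sigma^4)$.
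Markov's inequality with $t=\eta/(12\sigma^2)$ now shows that
\[
\Pr\Bigl[\sum_eZ_e\le(1-\eta)n\sigma^2\Bigr]\le\exp(-\eta^2n/24).
\]
Thus (a) fails with probability at most $M^k\exp(-\eta^2n/24)\le1/M$.

For (b), halfspaces cut out at most $2^{n^2}$ subsets of $\{0,1\}^n$~\cite{Muroga}.
One of measure at least $\delta$ contains at least $8n^2$ samples in expectation, and fewer than $k$ with probability at most $\exp(-n^2)$ by the Chernoff bound.
The three failure probabilities sum to less than one, which proves the claim.

Fix $\mathcal V$.
Define random sets $H_1,\dots,H_k$ by placing each element, independently, in a uniformly chosen collection of $h$ of them.
Each $H_i$ has distribution $\nu$, and their value is $nh(k-h)$.
Two of them agree on a given element with probability at most $1/2$, so they are distinct except with probability at most $k^22^{-n}$.
Let $\X=\mathcal V\cup\{H_1,\dots,H_k\}$, and break ties by a fixed order in which $\mathcal V$ comes first.

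Fix the random choices of the algorithm and run it on $\mathcal V$.
For each top-$k$ call, consider the open halfspace of sets strictly heavier than the lightest returned set.
It contains fewer than $k$ members of $\mathcal V$, so its measure is less than $\delta$ by (b).
Each membership query and each of the $k$ output sets has measure at most $\delta$.
The probability that some $H_i$ lies in one of these halfspaces or equals one of these sets is therefore at most $k(M/(40n^3)+k)\delta<1/100$.
If this does not happen, the run on $\X$ is identical and its output contains no $H_i$.
A feasible output then lies in $\mathcal V$, and by (a) the algorithm fails whenever the sets $H_i$ are distinct.
Averaging over the random choices and the sets $H_i$ gives the required instance.
\end{proof}

For fixed $\eta$ and $k=o(n/\log n)$, this number of calls is superpolynomial.
In that range, the error in Corollary~\ref{cor:main} cannot be reduced by any constant factor.

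\subsection{The number of calls}

Theorems~\ref{thm:main} and~\ref{thm:fast} achieve error $O(1/k)$ with $O(k)$ calls.
No deterministic algorithm can use asymptotically fewer.

\begin{theorem}\label{thm:calls}
Let $C>0$.
A deterministic algorithm with factor $1-C/k$ must make at least $k/(C+1)$ calls on some instance with $n=k^2+k$.
\end{theorem}
\begin{proof}
Suppose that the algorithm makes at most $q$ calls.
It needs a call to find feasible solutions, so we may assume that $1\le q<k$.
Let $E=A\cup B$, where $A$ has $k$ elements of weight one and $B$ has $k^2$ elements of arbitrarily small weight.
Feasible solutions will be pairs $\{a,b\}$ with $a\in A$ and $b\in B$.
Initially all elements are \emph{live}.

On a top-$k$ call with weights $w'$, an adversary takes the $w'$-heaviest live $a\in A$ and the $k$ $w'$-heaviest live elements of $B$.
It declares the resulting $k$ pairs feasible, marks these $k+1$ elements as dead, and returns $k$ heaviest pairs among all those declared so far.
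It answers a membership query positively exactly for declared pairs, and if the query is a live pair $\{a,b\}$, it marks $b$ as dead.
If the algorithm makes no top-$k$ call, the adversary simulates one at the end.
At least one element $b^*\in B$ remains live.

A live pair has never been denied, and under the weights of each earlier call it is no heavier than the $k$ pairs declared in that call.
Declaring it later therefore invalidates no answer.
Hence all answers are valid for the family $\X_0$ of declared pairs.
They are also valid for the family $\X_1$ obtained by adding $\{a,b^*\}$ for every live $a\in A$.

The output must lie in $\X_0$, so it uses at most $q$ elements of $A$.
These contribute at most $k^2(1-1/q)$ to its value, whereas the optimum for $\X_1$ is at least $k(k-1)$.
Letting the weights on $B$ tend to zero, we obtain $1-1/q\ge(1-C/k)(1-1/k)\ge1-(C+1)/k$.
\end{proof}

\section{Conclusion}\label{sec:concl}

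We have shown that top-$k$ enumeration suffices to approximate \MSDS{} with error $O(\min\{k,n\}/k^2)$, and that this order is optimal unless $\mathrm P=\mathrm{NP}$.
The same assumption gives error $O(\kappa\log k/k^2)$, which is much smaller when the edges of the solution polytope are short compared with its diameter.

Several questions remain.
We do not know whether the factor $\log k$ in Theorem~\ref{thm:edges} is necessary, nor what the best leading constant is when $k=\Omega(n/\log n)$.
Our lower bounds concern general families, so they leave room for better algorithms that use the structure of matchings or of common bases.

\end{document}
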